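\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\mathrm{lin}}

\title{Sharp tracking exponents for gradient-tuned forgetting factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a weighted kernel mean embedding tracks a changing distribution when its forgetting factor is tuned by gradient descent. We consider a bounded kernel and $n$ observations whose distribution moves by a total of at most one in maximum mean discrepancy (MMD). The risk is the expected cumulative squared MMD. Already for the linear kernel, deterministic weights cannot improve on the rate $n^{1/2}$, and no method can improve on $n^{1/3}$. We prove that the estimator inside the OKAFF changepoint detector has exponent $5/11$. With parameters chosen from $n$, its risk is at most $n^{5/11}$ up to logarithmic factors. For the linear kernel, and a forgetting factor started at its upper limit, no learning rate and no clipping range within $[1/2,1]$ give a smaller exponent. We then prove that an unnormalized average with gradient steps on the logarithm of the forgetting rate, a form of Sutton's delta-bar-delta rule, attains the minimax rate $n^{1/3}$ with no logarithmic factor. It uses a small fixed learning rate and does not need to know $n$. Both upper bounds are dimension-free and allow dependent data.
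\end{abstract}

\noindent{\it Keywords:} Adaptive forgetting factor, gradient descent, kernel mean embedding, minimax rate, total variation

\section{Introduction}

Geometric discounting of old observations has been used to monitor changing processes since \citet{roberts}. The forgetting factor $\lambda$ may be fixed in advance, or it may be tuned as the data arrive. The standard way to tune it is to take a gradient step on the one-step prediction error, an idea developed in adaptive filtering by \citet{bmp} and \citet{ky}, and in machine learning by \citet{sutton}.

This mechanism is now common in streaming statistics. \citet{anag} use it for classification, \citet{ba} for detecting mean shifts, and \citet{lu} for bandits. \citet{jb} apply it to kernel mean embeddings and obtain the changepoint detector OKAFF. Their theorems concern deterministic forgetting factors, and they note that the factors produced by their algorithm are not covered. The analysis of \citet{ky} is asymptotic in the learning rate and assumes a stationary environment, where the aim is to find the best \emph{constant} factor. Neither analysis says whether gradient tuning gains anything over a well-chosen deterministic schedule when changes arrive at unknown times and with unknown sizes.

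Nonparametric regression offers a precise way to ask this question. For signals of bounded total variation, linear estimators have cumulative risk of order $n^{1/2}$, whereas the minimax rate is $n^{1/3}$ \citep{dj}. \citet{bw19} attain the minimax rate online, up to logarithmic factors, by restarting an average according to its wavelet coefficients. \citet{bzw} do so by aggregating logarithmically many averages, and \citet{bw21} and \citet{li} treat general exp-concave losses. \citet{yl} and \citet{jc} obtain square-root regret bounds for fixed forgetting factors and mixtures of them. None of these methods tunes a forgetting factor by gradient descent.

We place two gradient rules on this scale, for kernels with $K(x,x)\le1$ and total variation at most one. The rule used by OKAFF, suitably tuned, has risk $n^{5/11}$ up to logarithmic factors. In the worst case it therefore beats every deterministic weighting by a power of $n$. The exponent is sharp for the linear kernel, over all learning rates and all clipping ranges within $[1/2,1]$, when the factor starts at its upper limit. A version of Sutton's rule, which also stores only an average and one derivative, attains the minimax rate $n^{1/3}$. We know of no earlier proof that a gradient-tuned forgetting factor improves on the linear rate.

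Section~\ref{sec:pre} sets up the problem, Section~\ref{sec:main} states the results and Section~\ref{sec:conc} discusses their scope. All proofs are in the Supplementary Material, Section~\ref{sec:supp}.

\section{Preliminaries}\label{sec:pre}

\subsection{Kernel mean embeddings}

Let $K$ be a measurable positive semidefinite kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space. For a stream $(X_t)_{t\ge1}$ with natural filtration $(\mathcal F_t)$, put
\[
Y_t=K(X_t,\cdot),\qquad \mu_t=\E[Y_t\mid\mathcal F_{t-1}].
\]
Then $\mu_t$ is the mean embedding of the conditional law of $X_t$, and the distance between two embeddings is their MMD \citep{gretton}. Our upper bounds use only $\|Y_t\|\le1$, so they also apply to random Fourier features.

\subsection{Tracking a changing distribution}

Let $\mathcal P_n(V)$ be the class of streams with $\sum_{t<n}\|\mu_{t+1}-\mu_t\|\le V$ almost surely. It allows any number of changepoints as well as gradual drift. The risk of an adapted estimator $(\bar Y_t)$ is
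\[
R_n=\E\sum_{t=1}^n\|\bar Y_{t-1}-\mu_t\|^2 .
\]
This is also the expected excess of the prediction errors $f_t=\|\bar Y_{t-1}-Y_t\|^2$ over those of an oracle that knows $\mu_t$.

Our lower bounds use \emph{scalar streams}, by which we mean independent observations in $[-1,1]$ with the linear kernel, so that $Y_t=X_t$. The following benchmarks are classical for Gaussian noise \citep{dj,bw19}.

\begin{proposition}\label{prop}
There is an absolute constant $c>0$ such that:
\begin{enumerate}
\item[(a)] for $1\le V\le n$, every estimator has $R_n\ge cn^{1/3}V^{2/3}$ on some scalar stream in $\mathcal P_n(V)$;
\item[(b)] every estimator that is affine in the observations, with deterministic coefficients, has $R_n\ge cn^{1/2}$ on some scalar stream in $\mathcal P_n(1)$.
\end{enumerate}
\end{proposition}

Part (b) covers every deterministic sequence of forgetting factors or window lengths.

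\section{Main results}\label{sec:main}

\subsection{The adaptive forgetting factor of OKAFF}

Fix $\eta>0$ and $1/2\le\ell_1\le\ell_2\le1$. Start from $\lambda_0=\lambda_1=\ell_2$, with all other quantities equal to zero at time $0$. The recursion of \citet{jb} is
\begin{equation}\label{okaff}
\begin{gathered}
M_t=\lambda_{t-1}M_{t-1}+Y_t,\qquad W_t=\lambda_{t-1}W_{t-1}+1,\qquad \bar Y_t=M_t/W_t,\\
\nabla M_t=M_{t-1}+\lambda_{t-1}\nabla M_{t-1},\qquad \nabla W_t=W_{t-1}+\lambda_{t-1}\nabla W_{t-1},\\
\lambda_t=\Pi_{[\ell_1,\ell_2]}\bigl(\lambda_{t-1}-2\eta\ip{\nabla\bar Y_{t-1}}{\bar Y_{t-1}-Y_t}\bigr)\quad(t\ge2),
\end{gathered}
\end{equation}
where $\nabla\bar Y_t=(\nabla M_t-\bar Y_t\nabla W_t)/W_t$ and $\Pi$ is projection onto an interval. For scalar streams this is the adaptive mean of \citet{ba}.

\begin{theorem}\label{upper}
Let $3\le N\le n$, and run \eqref{okaff} with
\[
\ell_1=1-N^{-2/3},\qquad \ell_2=1-N^{-1},\qquad \eta=N^{-2}(\log n)^{-4}.
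\]
For every $V\ge1$ and every stream in $\mathcal P_n(V)$,
\[
R_n\le C(\log n)^C\Bigl(\frac nN+N^{5/6}V\Bigr),
\]
where $C$ is an absolute constant. For $1\le V\le n/8$, the choice $N=(n/V)^{6/11}$ makes the last factor $2n^{5/11}V^{6/11}$.
\end{theorem}

\begin{theorem}\label{lower}
There is an absolute constant $n_0$ with the following property. For every $n\ge n_0$, $\eta>0$ and $1/2\le\ell_1\le\ell_2\le1$, there is a scalar stream in $\mathcal P_n(1)$ on which \eqref{okaff}, started from $\lambda_0=\lambda_1=\ell_2$, has
\[
R_n>n^{5/11}(\log n)^{-2}.
\]
\end{theorem}

Informally, the exponent comes from two opposing effects. A memory of length $N$ costs $n/N$ in variance, and it is stable under noise only if $\eta$ is at most of order $N^{-2}$. The first effect is overshoot. A jump of size $\Delta$ drives $1-\lambda_t$ to about $\min(1-\ell_1,\Delta N^{-1/2})$, and the slow recovery costs about $N^2(1-\lambda_t)^2$. For the worst $\Delta$, this is $(1-\ell_1)N^{3/2}$ per unit of variation.

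Tighter clipping limits the overshoot, but it creates the second effect. The derivative keeps accumulating while $\lambda_t$ is clipped, and a later change in the opposite direction can then be ignored for $\{N/(1-\ell_1)\}^{1/2}$ steps. Both costs equal $N^{5/6}$ when $1-\ell_1=N^{-2/3}$, and balancing $N^{5/6}$ with $n/N$ gives $n^{5/11}$.

\subsection{Gradient steps on the logarithmic scale}

Write $\eps_t=1-\lambda_t$, and use the exponentially weighted average without the normalizer $W_t$. Let $H_t$ be the derivative of $\bar Y_t$ with respect to a common shift of all past values of $\log\eps_s$. Projected gradient descent on $f_t$ in this coordinate is
\begin{equation}\label{idbd}
\begin{aligned}
\bar Y_t&=\bar Y_{t-1}+\eps_{t-1}(Y_t-\bar Y_{t-1}),\\
H_t&=(1-\eps_{t-1})H_{t-1}+\eps_{t-1}(Y_t-\bar Y_{t-1}),\\
\eps_t&=\Pi_{[m_t,1/32]}\bigl(\eps_{t-1}\exp\{2\eta\ip{H_{t-1}}{Y_t-\bar Y_{t-1}}\}\bigr),
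\end{aligned}
\end{equation}
started from $\bar Y_0=H_0=0$ and $\eps_0=1/32$. This is the incremental delta-bar-delta rule of \citet{sutton} for a constant input, with clipping, and with each new rate first used at the next step.

\begin{theorem}\label{opt}
Let $0<\eta\le1/256$, and let $1/32\ge m_0\ge m_1\ge\dots>0$ be deterministic. For every $n\ge1$, $V\ge0$ and every stream in $\mathcal P_n(V)$, the estimator \eqref{idbd} satisfies
\[
R_n\le C_\eta\Bigl(\sum_{t=0}^{n-1}m_t+\frac V{\sqrt{m_n}}+\log\frac1{m_n}\Bigr),
\]
where $C_\eta$ depends only on $\eta$.
\end{theorem}

With $m_t=(t+1)^{-2/3}/32$, this gives $R_n=O(n^{1/3}(1+V))$ for all $n$ and $V$ at once. A single algorithm therefore has the minimax rate in $n$ for every fixed $V\ge1$. If $n$ and $V\in[1,n]$ are known, then $m_t=(V/n)^{2/3}/32$ gives $R_n=O(n^{1/3}V^{2/3})$, which matches Proposition~\ref{prop}(a) in both parameters.

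Both upper bounds start from the same observation. To first order, the gradient step changes $1-\lambda_t$ by the increment of a quadratic form in the derivative. A persistent error makes the derivative grow, and so forces the memory to shorten at a speed that depends on the size of the change.

\section{Conclusion}\label{sec:conc}

Over streams of variation at most one, gradient tuning lowers the worst-case exponent from at least $1/2$ for deterministic weights to $5/11$ for \eqref{okaff}, and to the optimal $1/3$ for \eqref{idbd}.

These results concern the estimate of the current distribution. We make no claim about run lengths or detection delays. The lower bounds are proved for the linear kernel, and Theorem~\ref{lower} assumes the stated initial value. Our best dependence on $V$ requires knowing $V$, which the methods of \citet{bw19} and \citet{bzw} do not. Finally, \eqref{idbd} differs from \eqref{okaff} in both the coordinate and the normalization, and we have not separated these two effects.

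\section{Supplementary Material}\label{sec:supp}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and
\[
\begin{gathered}
x_t=\bar Y_t,\qquad \eps_t=1-\lambda_t,\qquad \theta=2\eta,\qquad L=\log n,\\
e_t=\mu_t-x_{t-1},\qquad \xi_t=Y_t-\mu_t,\qquad r_t=e_t+\xi_t.
\end{gathered}
\]
The last three vectors have norm at most $2$. The symbol $\lin$ denotes a term $\ip{g_t}{\xi_t}$ with $g_t$ bounded and $\mathcal F_{t-1}$-measurable. Such a term has mean zero.

\subsection{Auxiliary results for Theorems \ref{upper} and \ref{lower}}

For \eqref{okaff}, let $m=1-\ell_2$, $\bar\eps=1-\ell_1$, $w_{i,t}=\prod_{j=i}^{t-1}\lambda_j$ and $a_t=1/W_t$. For $t\ge2$ define
\[
G_t=\nabla W_t,\quad \tau_t=\frac{G_t}{W_t},\quad \beta_t=\frac{W_{t-1}}{G_t},\quad v_t=\frac{\nabla M_t}{G_t},\quad H_t=x_t-v_t,\quad D_t=\tau_tH_t=-\nabla\bar Y_t .
\]
The scalars $a_t,G_t,\tau_t,\beta_t$ are $\mathcal F_{t-1}$-measurable. Both $x_t$ and $v_t$ are averages of $Y_1,\dots,Y_t$, with weights $w_{i,t}/W_t$ and $w_{i,t}\sum_{j=i}^{t-1}\lambda_j^{-1}/G_t$ respectively. For $t\ge3$, substitution in \eqref{okaff} gives
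\begin{equation}\label{rec}
\begin{gathered}
x_t=x_{t-1}+a_tr_t,\qquad v_t=v_{t-1}+\beta_tH_{t-1},\qquad W_tD_t=\lambda_{t-1}W_{t-1}D_{t-1}+\tau_tr_t,\\
\eps_t=\Pi_{[m,\bar\eps]}\bigl(\eps_{t-1}+\theta\ip{D_{t-1}}{r_t}\bigr).
\end{gathered}
\end{equation}
We have $G_t=\sum_{j<t}w_{j+1,t}W_j$, and $G_t\ge W_t^2/4$ for $t\ge2$ by induction. Also $W_{t+1}/W_t=1-\eps_t+a_t$. Hence, for every interval $I\subseteq[1,n]$,
\begin{equation}\label{facts}
\frac{W_t}4\le\tau_t\le\max_{j<t}W_j\le\min\Bigl(t,\frac1m\Bigr),\qquad \beta_t\le8a_t,\qquad \sum_{t\in I}\eps_t\le\sum_{t\in I}a_t+L .
\end{equation}
Moreover, for $2\le s\le t$,
\begin{equation}\label{osc}
|\eps_t-\eps_s|\le\theta\max_{s\le i\le t}\Bigl|\sum_{i<j\le t}\ip{D_{j-1}}{r_j}\Bigr| .
\end{equation}
Indeed, if $\eps_t>\eps_s$, the lower projection is inactive after the last $i\le t$ with $\eps_i\le\eps_s$. The other case is symmetric.

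\begin{lemma}\label{noise}
There is an event $\Omega$ of probability at least $1-n^{-3}$ on which the following hold.
\begin{enumerate}
\item[(a)] For $2\le t\le n$, each of $x_t$ and $v_t$ is within $CL\sqrt{a_t}$ of the same weighted average of $\mu_1,\dots,\mu_t$.
\item[(b)] For $g_t=D_{t-1}$ and for $g_t=(\eps_{t-1}-m)D_{t-1}$, every interval $I\subseteq[3,n]$ satisfies $|\sum_I\ip{g_t}{\xi_t}|\le CL(1+\sum_I\|g_t\|^2)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following case of \citet[Theorem 3.4]{pinelis}. Suppose that a martingale in a separable Hilbert space starts at zero, has increments bounded by $b$, and has conditional second moments summing to at most $b^2$. Then, for $u\ge7$, its norm ever reaches $ub$ with probability at most $2e^{-u}$.

Now let the increments have predictable bounds $b_i$ with $\sum_{i\le n}b_i^2\le e^{Cn}$. Stop just before $\sum b_i^2$ exceeds $4^k$, and take a union bound over $0\le k\le Cn$. Outside probability $n^{-7}$, the norm at every time $t\le n$ is at most $CL(1+\sum_{i\le t}b_i^2)^{1/2}$. A union bound over left endpoints gives (b).

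Apply the same bound to $\sum_i\xi_i/w_{1,i}$ and multiply by $w_{1,t}$. This gives $\|\sum_{i\le t}w_{i,t}\xi_i\|\le CL\sqrt{W_t}$, which is (a) for $x_t$. Since $\nabla M_t=\sum_{j<t}w_{j+1,t}M_j$, its noise part has norm at most $CL\sum_jw_{j+1,t}\sqrt{W_j}\le CL\sqrt{W_tG_t}$, by the Cauchy--Schwarz inequality. Dividing by $G_t\ge W_t^2/4$ gives (a) for $v_t$.
\end{proof}

\begin{lemma}\label{null}
Suppose that a scalar stream takes the values $\mu\pm\sigma$ with equal probabilities throughout a deterministic interval $I\subseteq[1,n]$, where $1/2\le\sigma\le1$. Put $Q_t=a_t+\eps_t+(x_t-\mu)^2$. Then $\E\sum_IQ_t\le C(L+\E\sum_Ie_t^2)$.
\end{lemma}

\begin{proof}
Let $y_t=(x_t-\mu)/\sigma$ and $\Theta_t=\log(a_t+2y_t^2)$, so that $|y_t|\le4$ and $-L\le\Theta_t\le C$. Write $a=a_t$ and $y=y_{t-1}$. Then $y_t=(1-a)y\pm a$.

Suppose that $a\le a_*$, a small absolute constant. Since $W_t\le W_{t-1}+1$, we have $\Theta_{t-1}\le\log q$, where $q=a/(1-a)+2y^2$. Also $\Theta_t=\log q+\log(1+\rho)$, where
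\[
q\rho=2a^2-\frac{a^2}{1-a}-2a(2-a)y^2\pm4a(1-a)y,\qquad |\rho|\le C\sqrt a\le\tfrac12 .
\]
Using $\log(1+\rho)\ge\rho-\rho^2$ and $a\le q\le2(a+y^2)$, we find
\[
\E[\Theta_t-\Theta_{t-1}\mid\mathcal F_{t-1}]\ge\frac{a^2}{2q}-Ca^2-Cy^2\ge\frac a8-Cy^2 .
\]
If $a>a_*$, then $\Theta_t-\Theta_{t-1}\ge-C$ and $\E[y_t^2\mid\mathcal F_{t-1}]\ge a_*^2$. Summing over both cases gives $\E\sum_Ia_t\le C(L+\E\sum_Iy_t^2)$. The claim follows from \eqref{facts}, because $(x_t-\mu)^2=e_{t+1}^2$ except at the last point of $I$.
\end{proof}

\begin{lemma}\label{jump}
In a scalar stream, relabel some time $\ge2$ as time $0$, and suppose that the next observations all equal $y>x_0$. Put $z_t=(y-x_t)/(y-x_0)$. While this lasts,
\[
\tau_t\ge z_t\tau_0,\qquad D_t\ge z_t\tau_0(H_0+x_t-x_0).
\]
The sequence $\eps_t$ is nonincreasing until $D_t\ge0$, and nondecreasing from then on.
\end{lemma}

\begin{proof}
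We have $z_t=\prod_{i=1}^t(1-a_i)=w_{0,t}W_0/W_t$ and $G_t\ge w_{0,t}G_0$, which give the first bound. As $r_t>0$, it follows that $\tau_tr_t\ge w_{0,t}G_0(x_t-x_{t-1})$. Dividing the recursion for $W_tD_t$ by $w_{0,t}$ and summing gives the second bound. That recursion also shows that $D_t$ stays nonnegative once it is nonnegative.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\begin{proof}
Since $R_n\le4n$, we may assume that $n$ is large. Write $A\lesssim B$ for $A\le CL^CB$. Here $m=1/N$, $\bar\eps=N^{-2/3}$ and $\theta=2N^{-2}L^{-4}$. The first $t_0=\lceil N^{2/3}\rceil$ steps cost at most $4t_0$, and $1/N\le a_t\le2\bar\eps$ for $t\ge t_0$.

At a step $t>t_0$, the symbols $\eps,\lambda,W,\tau,H,D$ refer to time $t-1$, and $a,\beta,e,r,\xi$ refer to time $t$. Put $Z=e+H$, $e^+=\mu_t-x_t$ and $Z^+=\mu_t-v_t$. Then $a\lambda W=1-a$ and
\begin{equation}\label{step}
W_te^+=\lambda We-\xi,\qquad Z^+=Z-\beta H,\qquad H_t=(1-\beta)H+ar .
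\end{equation}

\medskip\noindent\emph{Step 1: a pathwise bound on the derivative.} Let $E_t=G_t\|H_t\|^2/2=\|W_tD_t\|^2/(2G_t)$. By \eqref{rec} and \eqref{facts},
\[
E_t=\lambda(1-\beta)E_{t-1}+(1-a)\ip Dr+\tfrac12a\tau_t\|r\|^2\le(1-\eps)E_{t-1}+\ip Dr+CN^{1/3},
\]
and $\|D\|^2=2a_{t-1}\tau E_{t-1}\le CN^{1/3}E_{t-1}$.

Suppose that $E_{t-1}\ge C_1N^{5/3}$ for a large absolute constant $C_1$, and consider the increment of $E_t-\eps_t/\theta$. If $\eps\ge\bar\eps/2$, it is at most
\[
C(N^{1/3}E_{t-1})^{1/2}-\tfrac12N^{-2/3}E_{t-1}+CN^{1/3}\le0 .
\]
If $\eps<\bar\eps/2$, the upper projection is inactive, because $\theta|\ip Dr|\le4\theta N\le\bar\eps/2$. The terms $\ip Dr$ then cancel, and the increment is at most $-mE_{t-1}+CN^{1/3}\le0$.

If instead $E_{t-1}<C_1N^{5/3}$, then $E_t\le CN^{5/3}$. Since $E_{t_0}\le2t_0^2$, we conclude that $E_t\le CN^{5/3}+\bar\eps/\theta$ for all $t\ge t_0$. Therefore
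\begin{equation}\label{wind}
W_t\|H_t\|\le\sqrt{8E_t}\lesssim N^{5/6}.
\end{equation}

\medskip\noindent\emph{Step 2: quiet times.} Let $s_t=\sum_{i\le t}a_i$, and group the times $t>t_0$ into blocks according to $\lfloor s_t\rfloor$. By \eqref{facts}, each block has at most $2N$ elements and satisfies $\sum(a+\beta+\eps)\le CL$. Let $B_t$ be the sum of $\|\mu_i-\mu_{i-1}\|$ over those $2\le i\le t$ with $s_i\ge\lfloor s_t\rfloor-10L$. It is nondecreasing within a block, and its final values in the blocks sum to at most $CLV$.

The observations up to time $j$ have total weight at most $e^{s_j-s_i}$ in $x_i$, and at most $8ne^{s_j-s_i}$ in $v_i$. This is $O(n^{-2})$ if $s_i-s_j\ge3L-1$. Hence, on $\Omega$, whenever $t_0<i\le t$ and $s_t-s_i\le7L$,
\begin{equation}\label{size}
\|e_i\|,\ \|e_i^+\|,\ \|Z_i\|,\ \|Z_i^+\|,\ \|H_{i-1}\|,\ \|H_i\|\ \le\ C(B_t+L\sqrt{a_i}).
\end{equation}
Call $t$ \emph{quiet} if $\lfloor s_t\rfloor\ge s_{t_0}+7L$ and $B_t\le N^{-1/2}$. This event is $\mathcal F_{t-1}$-measurable. The other times in a block, if any, form an interval, which we call an \emph{active piece}. The number of active pieces is $\lesssim1+\sqrt N\,V$. We work on $\Omega$ from now on.

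Let $t$ be quiet, and let $u$ be the last time with $s_t-s_u\ge6L$. On $(u,t]$, the right side of \eqref{size} is at most $CL\sqrt{a_i}$. By \eqref{osc} and Lemma~\ref{noise}(b),
\[
|\eps_i-\eps|\le C\theta NL^3\le m/4\qquad(u\le i<t).
\]
Now use the identities
\begin{align*}
\eps W_i-1&=\lambda_{i-1}(\eps W_{i-1}-1)+(\eps-\eps_{i-1}),\\
\eps G_i-W_i&=\lambda_{i-1}(\eps G_{i-1}-W_{i-1})+(\eps W_{i-1}-1).
\end{align*}
Iterating from $u$ gives $|\eps W_i-1|\le nw_{u,i}+mW_i/4$, and then $|\eps G_i-W_i|\le3n^2w_{u,i}+mG_i/4$. Since $w_{u,t-1}\le ne^{1-6L}$, we obtain $|\eps W-1|\le mW/2$ and $|\eps\tau-1|\le m\tau/2$. As $mW$ and $m\tau$ are at most one,
\begin{equation}\label{equil}
\eps W,\ \eps\tau\in[1/2,3/2],\qquad |\eps W-1|,\ |\eps\tau-1|\le m/\eps .
\end{equation}

\medskip\noindent\emph{Step 3: the loss at quiet times.} Put $\Theta_t=(\eps_t-m)^2/\theta$. Projection does not increase the distance to $m$, so at every step
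\begin{equation}\label{theta}
\Theta_t-\Theta_{t-1}\le2(\eps-m)\ip Dr+4\theta\|D\|^2,\qquad 0\le\Theta_t\le\bar\eps^2/\theta\lesssim N^{2/3}.
\end{equation}
Let $I_t=W\ip Ze$ and $I_t^+=W_t\ip{Z^+}{e^+}$. By \eqref{step},
\[
I_t^+-I_t=-\eps W\|e\|^2-(\eps+\lambda\beta)W\ip He+\lin .
\]
Add this to the first inequality in \eqref{theta}. At a quiet time, \eqref{equil} shows that the coefficient of $\ip He$ in the sum is
\[
2(\eps-m)\tau-\eps W-\frac{\lambda W}{1+\lambda\tau}=O(\eps+m/\eps).
\]
Moreover $\|H\|,\|e\|\lesssim\sqrt\eps$, $\eps^2\le m$ and $\theta\|D\|^2\lesssim\theta/\eps\le m$. Thus
\[
\tfrac12\|e_t\|^2\le I_t-I_t^++\Theta_{t-1}-\Theta_t+CL^Cm+\lin .
\]
At quiet times, $|I_t|,|I_t^+|\lesssim1$. If $t$ and $t+1$ are both quiet, then $|I_{t+1}-I_t^+|\lesssim\sqrt N\|\mu_{t+1}-\mu_t\|$. Apart from the $\lin$ terms, the total loss at quiet times is therefore
\begin{equation}\label{quiet}
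\lesssim\frac nN+\sqrt N\,V+N^{2/3}+\sum_{\text{active pieces}}(\text{net increase of }\Theta\text{ over the piece})_+ .
\end{equation}

\medskip\noindent\emph{Step 4: active pieces.} Fix a piece, let $B$ be the final value of $B_t$ in it, and put $h=B+\sqrt{\bar\eps}$. By \eqref{size}, $\|e\|\lesssim h$ and $\|D\|\lesssim Nh$. Summing over the piece, and using Lemma~\ref{noise}(b) for the second sum, we get
\[
\sum\eps\|D\|\|e\|\lesssim Nh^2,\qquad \Bigl|\sum(\eps-m)\ip D\xi\Bigr|\lesssim1+Nh\sqrt{\bar\eps}\lesssim Nh^2,\qquad \theta\sum\|D\|^2\lesssim Nh^2 .
\]
By both parts of \eqref{theta}, the increase of $\Theta$ over the piece is
\[
\lesssim\min(NB^2+N^{1/3},N^{2/3})\le N^{5/6}B+N^{1/3}.
\]
To bound the loss on the piece, let $J_t=W\ip He$ and $J_t^+=W_t\ip{H_t}{e^+}$. By \eqref{step},
\[
J_t^+=\lambda(1-\beta)J_t+(1-a)\|e\|^2-a\|\xi\|^2+\lin,
\]
and hence
\[
(1-a)\|e\|^2\le J_t^+-J_t+(\eps+\beta)|J_t|+4a+\lin .
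\]
By \eqref{wind} and \eqref{size}, both $|J_t|$ and $|J_t^+|$ are $\lesssim N^{5/6}B+W(B+\sqrt a)\sqrt a\lesssim N^{5/6}B+1$. By \eqref{wind}, $|J_{t+1}-J_t^+|\lesssim N^{5/6}\|\mu_{t+1}-\mu_t\|$. Since $1-a\ge1/3$, the loss on the piece is $\lesssim N^{5/6}B+1$, apart from the $\lin$ terms.

Summing over the pieces and using \eqref{quiet}, we find that on $\Omega$
\[
\sum_{t\le n}\|e_t\|^2\le CL^C\bigl(n/N+N^{5/6}V\bigr)+\mathcal M .
\]
Here $\mathcal M$ is a sum of $\lin$ terms multiplied by predictable indicators. It has mean zero, and $|\mathcal M|\le Cn^2$. Since $\mathbb P(\Omega^c)\le n^{-3}$, taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Let $R=n^{5/11}L^{-2}$ and $N=n/R$, so that $R=o(N^{5/6}L^{-2})$. Suppose that every scalar stream in $\mathcal P_n(1)$ has risk at most $R$. All asymptotic statements below are uniform in $(\eta,\ell_1,\ell_2)$. Streams that end early are continued with their last mean.

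\medskip\noindent\emph{Step 1: first restrictions on the parameters.} For independent fair signs, Lemma~\ref{null} gives
\begin{equation}\label{Q}
\E\sum_{t\le n}Q_t\le CR,\qquad\text{and hence}\qquad m\le C/N .
\end{equation}
After $\lceil N\rceil$ observations equal to zero, we therefore have $x=v=0$, $\eps=m$ and $W\asymp\tau\asymp N$. Call this the \emph{rest state}.

From the rest state, feed the value $1/4$ for $T=\lceil100R\rceil$ steps. As long as $\eps$ has stayed at most $1/T$, we have $W\ge cN$, $0\le x\le CT/N=o(1)$ and $D\le\tau x\le CT$. The next value of $\eps$ is then at most $\min(\bar\eps,m+C\theta T^2)$. If this minimum were at most $1/T$, induction would show that the loss is at least $T/25>R$. Thus
\begin{equation}\label{params}
\bar\eps\ge c/R,\qquad \theta\ge cR^{-3}\ge N^{-5/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the learning rate satisfies $\theta\le CN^{-2}$.} Use fair signs again. Let $\delta$ be a small absolute constant, and let $k=\lfloor\delta^3N\rfloor$. By \eqref{Q} and Markov's inequality, there are a time $t_0\ge2$ and a history up to $t_0$ given which $\sum_{t=t_0}^{t_0+k}Q_t\le\delta$ has probability at least $1-\delta$. Condition on that history and relabel $t_0$ as $0$. Let $\vartheta$ be the first $t$ with $\sum_{i=0}^tQ_i>\delta$. Put
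\[
\gamma_t=a_t\tau_t\ge\tfrac14,\qquad S_t=\sum_{i=1}^tY_i,\qquad d=\max(|D_0|,\gamma_0\sqrt k),\qquad \Lambda=1+\max_{t\le k}\frac{|S_t|}{\sqrt k}.
\]
Doob's inequality gives $\E\Lambda^2\le C$.

The ratios $W_{t+1}/W_t$ and $G_{t+1}/G_t$ are $1+O(a_t+\eps_t)$. So, before $\vartheta$, the sequence $\gamma_t$ has total variation at most $C\delta\gamma_0$. By \eqref{rec},
\[
D_t-D_{t-1}=\gamma_tY_t-\gamma_tx_{t-1}-a_tD_{t-1}.
\]
Sum the first term by parts, and apply the Cauchy--Schwarz inequality to the second. For $t\le k$ with $t<\vartheta$, this gives
\[
|D_t|\le C\Lambda d,\qquad |D_t-D_0-\gamma_0S_t|\le C\sqrt\delta\,\Lambda d .
\]
For $k/2\le t\le k$, with probability at least $c$ we have both $D_0S_t\ge0$ and $|S_t|\ge\sqrt k/2$. Thus, for small $\delta$,
\begin{equation}\label{anti}
\mathbb P(t<\vartheta,\ |D_t|\ge d/4)\ge c\qquad(k/2\le t\le k).
\end{equation}

Let $\varphi(u)=1-\cos u$ on $[0,\pi]$, extended continuously by constants. Since $k\bar\eps\ge\pi$ by \eqref{params}, projection does not decrease $\varphi(k\eps_t)$. For $u\ge0$, $|x|\le1/2$, real $z$ and a fair sign $Y$,
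\[
\E\varphi(u+z(Y-x))-\varphi(u)\ge\min(z^2,1)\bigl(c-C\mathbf 1\{u>1/100\}\bigr)-Cx^2 .
\]
For $|z|\le1/10$, this follows from Taylor's formula, because $|\varphi'|,|\varphi''|\le1$, $\varphi''=0$ on $(-\infty,0)$ and $\varphi''\ge c$ on $(0,1/5]$. For larger $|z|$, it follows from $0\le\varphi\le2$ and $\varphi(1/20)/2>\varphi(1/100)$.

Apply this with $u=k\eps_{t-1}$, $x=x_{t-1}$ and $z=k\theta D_{t-1}$, for $1\le t\le\min(k,\vartheta)$. At most $100\delta k$ of these steps have $u>1/100$. With $\zeta=\min(k^2\theta^2d^2,1)$, each step has $\min(z^2,1)\le C\Lambda^2\zeta$. Summing and using \eqref{anti} gives
\[
2\ge(c-C\delta)k\zeta-C\delta .
\]
So $\zeta\le C/k$ if $\delta$ is small. Since $d^2\ge k/16$, we obtain $\theta\le Ck^{-2}\le CN^{-2}$.

\medskip
Now set $\eps^\circ=N^{1/3}\sqrt\theta$. By Steps 1 and 2, $N^{-11/12}\le\eps^\circ\le CN^{-2/3}$. We distinguish two cases.

\medskip\noindent\emph{Step 3: the case $\bar\eps\le\eps^\circ$.} We construct a deterministic stream of variation at most one. From the rest state, feed $1/4$ until $x\ge1/8$. This takes $O(R)$ steps, because each costs at least $1/64$. Throughout, $W\ge1/\bar\eps$. At the end, the new observations carry at least half of the weight, so $W=O(R)$. By Lemma~\ref{jump} and \eqref{facts}, we then have, for an absolute constant $0<c_1\le1/16$,
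\[
x=\tfrac18+o(1),\qquad \tau\asymp N,\qquad H\ge4c_1,\qquad G=\tau W\ge cN^{5/3}.
\]

Next feed $0$ until $\eps=m$. Each gradient step lowers $\eps$ by at least $c\theta N$ before projection. This phase therefore takes at most $1+C\bar\eps/(\theta N)=o(1/\bar\eps)$ steps. Since $a_t,\beta_t,\eps_t=O(\bar\eps)$, it changes $x$ and $v$ by $o(1)$, and changes $W$ and $G$ by factors $1+o(1)$.

Let $T=\lfloor c_2N^{5/6}\rfloor$ for a small absolute constant $c_2$. Feed the current value of $x$ for $T$ steps. The residuals vanish, so $\eps$ stays at $m$ and $W$ grows to at least $T/2$. Finally, feed $0$ for $\lfloor c_1T\rfloor$ steps.

In these last two phases, as long as $\eps=m$, we have $W\le3T$ and $G\ge cN^{5/3}$. Hence $v$ moves by at most $\sum\beta_t\le Cc_2^2\le c_1$, and $x$ loses at most a fraction $2c_1$ of its value. Thus $H$ stays positive while the residuals are nonpositive, and by induction $\eps$ does remain equal to $m$. In the last phase $x\ge1/10$, so the loss is at least $cN^{5/6}>R$. This is a contradiction.

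\medskip\noindent\emph{Step 4: the case $\bar\eps>\eps^\circ$.} Let $\Delta=N^{-1/6}$, $J=\lfloor1/(2\Delta)\rfloor$ and $T=\lfloor n/(3J)\rfloor$. The stream has $J$ cycles. Cycle $j$ begins with a noisy phase, with values $(j-1)\Delta\pm1/2$ and fair signs. It ends with $T$ observations equal to $j\Delta$. The lengths $U_j$ of the noisy phases are independent and uniform on $\{T+1,\dots,2T\}$. Given these lengths, we have a scalar stream in $\mathcal P_n(1)$, so the averaged risk is at most $R$.

By Lemma~\ref{null}, the expected sum of $Q_t$ over all noisy phases is at most $C(R+JL)\le CR$. Given $U_j\ge i$, the state after $i$ steps of phase $j$ is independent of $U_j$. Also $\mathbb P(U_j=i)\le(2/T)\mathbb P(U_j\ge i)$ for $i\le3T/2$. Writing $Q^{(j)}$ for the last value of $Q_t$ in phase $j$, we obtain
\[
\sum_j\E\bigl[Q^{(j)}\mathbf 1\{U_j\le3T/2\}\bigr]\le CR/T\le CJ/N .
\]
Call a cycle $j<J$ \emph{good} if $Q^{(j)}\le C_2/N$ and $\Omega$ holds. For a large absolute constant $C_2$, Markov's inequality shows that the expected number of good cycles is at least $J/4$.

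Consider the constant phase of a good cycle, in the notation of Lemma~\ref{jump}. We have $W_0,\tau_0\ge cN$, $\eps_0\le C/N$ and $y-x_0=(1+o(1))\Delta$. The means are nondecreasing, and the ratio of the weights of $v_0$ to those of $x_0$ decreases with the observation index. By Chebyshev's sum inequality, the means make a nonnegative contribution to $H_0$. So Lemma~\ref{noise}(a) gives $H_0\ge-CLN^{-1/2}=-o(\Delta)$.

If $z_t\ge1/4$ for the first $T/2$ steps, the phase costs at least $c\Delta^2T$. Otherwise, let $\eps^*$ be the value of $\eps_t$ when $z_t$ first falls below $1/4$. By Lemma~\ref{jump}, until then $\eps_t\le\max(\eps_0,\eps^*)$, and so $W_t\ge c\min(N,1/\eps^*)$. Unless $\eps^*\ge c$, the sequence $z_t$ therefore spends at least $c\min(N,1/\eps^*)$ steps in $[1/4,3/4]$. By Lemma~\ref{jump}, each of these raises $\eps_t$ by at least $c\theta N\Delta^2=c(\eps^\circ)^2$ before projection. Hence
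\[
\eps^*\ge\min\bigl\{c,\ \bar\eps,\ c(\eps^\circ)^2\min(N,1/\eps^*)\bigr\}.
\]
Since $N\eps^\circ\to\infty$, this implies $\eps^*\ge2b$, where $b=c_3\eps^\circ$ and $c_3>0$ is absolute.

For the remaining steps of the phase, which number at least $T/2$, we have $\eps_t\ge2b$. As $bT\ge n^c$, all earlier observations then have weight smaller than any power of $1/n$. Consequently, in the next noisy phase and until $\eps_t$ falls below $b$, Lemma~\ref{noise}(a) and the formula for $G_t$ give
\[
W_t\le2/b,\qquad \tau_t\le3/b,\qquad |e_t|,\ |H_{t-1}|\le CL\sqrt{a_t}.
\]
Let $S$ be the sum of $a_t$ over that noisy phase. If $\eps_t$ does not fall below $b$ during the phase, then $S\ge bT/2$. If it does, \eqref{osc} and Lemma~\ref{noise}(b) give $b\le C\theta L^2(S+1)/b$, so $S\ge cN^{2/3}L^{-2}$.

Each good cycle thus contributes at least $c\min(\Delta^2T,\eps^\circ T,N^{2/3}L^{-2})$ either to the loss or to the sum of $Q_t$ over the noisy phases. Taking expectations,
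\[
CR\ge\min\bigl(n\Delta^2,\ n\eps^\circ,\ N^{5/6}L^{-2}\bigr).
\]
All three terms on the right are of larger order than $R$. This is again a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{opt}}

\begin{proof}
Here $\theta\le1/128$. The vector $v_t=x_t-H_t$ satisfies $v_t=(1-\eps_{t-1})v_{t-1}+\eps_{t-1}x_{t-1}$, so $\|v_t\|\le1$ and $\|H_t\|\le2$. Fix a step $t$, write $\eps=\eps_{t-1}$ and $H=H_{t-1}$, and put
\[
Z=\mu_t-v_{t-1},\qquad d=r_t-H=Z-2H+\xi_t,\qquad g=\theta\ip H{r_t},
\]
\[
\omega=\eps/\theta,\qquad A=\omega-\tfrac12\|H\|^2,\qquad \nu=\eps\|d\|^2\le16\eps\le\omega/8 .
\]
A superscript $+$ denotes a value after the update, but before the projection and before $\mu_t$ moves. Thus $H^+=H+\eps d$, $Z^+=Z-\eps H$ and $\omega^+=\omega e^g$, with $|g|\le1/32$. The terms that are linear in $r_t$ cancel in $A^+$, leaving
\begin{equation}\label{A}
A^+-A=\eps\|H\|^2-\tfrac12\eps\nu+\omega(e^g-1-g),\qquad 0\le\omega(e^g-1-g)\le4\theta\eps\|H\|^2 .
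\end{equation}

\medskip\noindent\emph{Step 1: an invariant.} We claim that $A_t=\eps_t/\theta-\|H_t\|^2/2$ satisfies
\begin{equation}\label{inv}
A_t\ge m_t/(4\theta),\qquad A_t\ge\eps_t\|H_t\|^2/3 .
\end{equation}
This holds at time $0$. Assume it at time $t-1$. If $\|H\|^2\ge\omega$, then $A^+\ge A+\frac{15}{16}\eps\|H\|^2>0$, and so $\eps^+\|H^+\|^2\le2\eps^+\omega^+\le2.2\,\eps\|H\|^2\le3A^+$. If $\|H\|^2<\omega$, then $A^+\ge\omega/4\ge\eps^+\|H^+\|^2$. So both bounds hold before projection.

The lower projection raises $A$ by more than it raises $\eps\|H\|^2$. After an upper projection, $\omega\ge4$ and $A\ge\omega/2$. This proves \eqref{inv}.

Put $y=\sqrt{2A}$ and $h=\eps\|H\|^2/A$. Then $\omega/A=1+\|H\|^2/y^2$, and \eqref{inv} gives
\begin{equation}\label{h}
\theta\|H\|^2\le h\le3,\qquad \eps\omega/A=\eps+h/2\le2 .
\end{equation}
Using $\nu/y^2\le8\theta\omega/A$ twice gives $\nu^2/y^2\le8\theta\nu+64\theta h$. Hence, for every $\delta>0$,
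\begin{equation}\label{young}
\theta\nu\|Z\|/y\le\delta\theta\|Z\|^2+(\theta\nu+h)/\delta .
\end{equation}

\medskip\noindent\emph{Step 2: a potential that pays for the noise.} Let $U=\frac52A+\|H\|^2-\ip ZH+2\|Z\|^2$. Then
\[
\tfrac32\omega+\|Z\|^2\le U\le\tfrac52\omega+3\|Z\|^2 .
\]
Expanding and using \eqref{A},
\begin{align*}
U^+-U&\le-\eps\|Z\|^2-(\tfrac12-10\theta)\eps\|H\|^2+\eps^2\bigl(-\tfrac14\|d\|^2+\ip Hd+2\|H\|^2\bigr)+\lin\\
&\le-\eps\|Z\|^2-\eps\nu/8+\lin,
\end{align*}
since $\ip Hd\le\|d\|^2/8+2\|H\|^2$ and $10\theta+4\eps\le1/2$. As $\eps=\theta\omega$ and $\nu\le\omega$,
\begin{equation}\label{logU}
\log U^+-\log U\le-\theta\nu\,\frac{\|Z\|^2+\omega/8}U+\lin\le-\frac{\theta\nu}{20}+\lin .
\end{equation}

\medskip\noindent\emph{Step 3: a potential that pays for the error.} Regard $(Z,H,A)$ as independent coordinates. Let $\rho=(y^2+\|H\|^2)^{1/2}$, so that $\eps=\theta\rho^2/2$, and define
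\[
\Gamma(H)=\frac H{y(y+\rho)},\qquad \Psi=2\bigl(1+\|Z\|^2/y^2\bigr)^{1/2}-\ip Z{\Gamma(H)}\ge0 .
\]
At fixed $y$, the derivative $\Gamma'(H)$ is self-adjoint. It has eigenvalue $1/\{\rho(y+\rho)\}$ along $H$ and $1/\{y(y+\rho)\}$ orthogonally to $H$. Both are at least $1/(2\rho^2)$. Differentiating again gives $\|\Gamma''\|\le C/(y\rho^2)$.

First update $(Z,H)$ with $A$ held fixed. By concavity of the square root, the first term of $\Psi$ increases by at most
\[
\frac{2\eps\|H\|\min(\|Z\|,y)+\eps^2\|H\|^2}{y^2}\le\theta\|H\|\|Z\|+2h .
\]
The increment of the second term is the sum of the following two quantities. Since $\eps\|d\|\le\rho/2$, Taylor's formula and \eqref{h} give
\begin{align*}
-\ip Z{\Gamma(H^+)-\Gamma(H)}&\le-\tfrac14\theta\|Z\|^2+\theta\|H\|\|Z\|+C\theta\nu\|Z\|/y+\lin,\\
\eps\ip H{\Gamma(H^+)}&\le\frac{\eps\|H\|(\|H\|+\eps\|d\|)}{2y^2}\le h+2\theta\nu .
\end{align*}
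By \eqref{h} and \eqref{young}, the increment of $\Psi$ at fixed $A$ is therefore at most
\begin{equation}\label{fixedA}
-\theta\|Z\|^2/8+C(h+\theta\nu)+\lin .
\end{equation}

Next update $A$. With $z=\|Z\|/y$, differentiation gives
\begin{equation}\label{dA}
2\frac{\partial\Psi}{\partial\log A}=\frac{\ip ZH}{y\rho}-\frac{2z^2}{\sqrt{1+z^2}}\in[-3z,1].
\end{equation}
Let $F=\Psi-\kappa_1\log A$ with $\kappa_1\ge1$. By \eqref{dA}, $F$ is decreasing in $A$. There are two cases.
\begin{itemize}
\item If $\nu\le\|H\|^2$, then $A^+/A\ge1+h/2$ by \eqref{A}. As $h\le3$, the update of $A$ lowers $F$ by at least $\kappa_1h/8$.
\item If $\nu>\|H\|^2$, then $\omega/A\le2$, $h\le2\theta\nu$ and $A^+/A\ge1-\theta\nu$. Also $\|Z^+\|/y\le z+1$. By \eqref{dA}, the update of $A$ raises $F$ by at most $C(\kappa_1+z)\theta\nu$.
\end{itemize}
In both cases the increment is at most $-\kappa_1h/8+C\kappa_1\theta\nu+C\theta\nu z$, with $C$ independent of $\kappa_1$. Add \eqref{fixedA}, apply \eqref{young}, and take $\kappa_1$ to be a large absolute constant. This gives
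\[
F^+-F\le-\theta\|Z\|^2/16-h+C_1\theta\nu+\lin
\]
for an absolute constant $C_1$. Set $\kappa_2=20C_1+5(\kappa_1+2)$ and $\Phi=F+\kappa_2\log U$. Since $e_t=Z-H$, \eqref{h} and \eqref{logU} yield
\begin{equation}\label{drift}
\Phi^+-\Phi\le-\theta\|e_t\|^2/32+\lin .
\end{equation}

\medskip\noindent\emph{Step 4: projection and drift.} An upper projection lowers $A$ within the region $\omega\ge4$. In that region $z\le1$ and $U\le11A$, so $\partial\Phi/\partial\log A\ge\kappa_2/5-\kappa_1-3/2>0$. Hence this projection lowers $\Phi$.

A lower projection lowers $F$. It raises $\log U$ by at most $\frac53\Lambda_t$, where $\Lambda_t=\max\{0,\log(m_t/\eps^+)\}$. To bound these terms, let $q_t=m_t/\eps_t\le1$. Considering the two projections separately, and using $1+\log q\le q$, we get
\[
q_t+\Lambda_t\le q_{t-1}(1-g+g^2)+32m_t .
\]
Since $q_{t-1}\|H\|^2\le2m_{t-1}/\theta$, it follows that
\begin{equation}\label{refl}
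\E\sum_{t\le n}\Lambda_t\le1+\E\sum_{t\le n}\bigl(\sqrt{2\theta m_{t-1}}\,\|e_t\|+33m_{t-1}\bigr).
\end{equation}

Finally, the gradient of $\Phi$ with respect to $Z$ has norm at most $C/y$. By \eqref{inv}, replacing $\mu_t$ by $\mu_{t+1}$ therefore raises $\Phi$ by at most $C\|\mu_{t+1}-\mu_t\|/\sqrt{m_n}$.

Initially $\Phi\le C_\eta$. After each projection, $\Phi\ge(\kappa_2-\kappa_1)\log A\ge-C\log(1/m_n)$. Summing \eqref{drift} and using \eqref{refl}, we obtain
\[
\frac\theta{32}R_n\le C_\eta\log\frac1{m_n}+\frac{CV}{\sqrt{m_n}}+C\,\E\sum_{t\le n}\bigl(\sqrt{\theta m_{t-1}}\,\|e_t\|+m_{t-1}\bigr).
\]
The theorem follows because $C\sqrt{\theta m_{t-1}}\,\|e_t\|\le\theta\|e_t\|^2/64+16C^2m_{t-1}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
(a) Divide time into blocks of length $k=\lceil(n/V)^{2/3}\rceil$, and put $\Delta=1/(4\sqrt k)$. Let the observations be signs whose mean on each block is $\pm\Delta$, chosen independently and uniformly. The variation is at most $2\Delta n/k\le V$. The two possible laws of a block have Kullback--Leibler divergence at most $3k\Delta^2$, and hence total variation distance at most $1/2$. Any estimator therefore has the wrong sign with probability at least $1/4$ at each step. Its averaged risk is at least $n\Delta^2/4\ge cn^{1/3}V^{2/3}$.

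(b) Let $\bar Y_{t-1}=b_{0,t}+\sum_{1\le i<t}b_{i,t}Y_i$ have worst-case risk $R$, and put $\sigma_t^2=\sum_{0\le i<t}b_{i,t}^2$. Fair signs show that $\sum_t\sigma_t^2\le R$. With $k=\lfloor\sqrt n\rfloor$, some interval $I$ of length $k$ has $\sum_I\sigma_t^2\le R/k$. Take $Y_t=1/2$ on $I$ and $Y_t=0$ elsewhere. The Cauchy--Schwarz inequality gives $\bar Y_{t-1}^2\le(1+k/4)\sigma_t^2$, so
\[
R\ge\sum_{t\in I}\bigl(\tfrac18-\bar Y_{t-1}^2\bigr)\ge\frac k8-2R .
\]
Hence $R\ge k/24$.
\end{proof}

\end{document}
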